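# The Self-Organization Time of the One-Dimensional Kohonen Algorithm Started from Equal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We start the one-dimensional Kohonen algorithm with $2k$ neighbors from $N$ equal weights and resolve ties by Sadeghi's winner rule, taken with the natural ordering of the neurons. How long does it take until the weights are strictly ordered? Suppose that the stimuli have a positive $C^1$ density, that the learning rates tend to zero, and that their partial sums grow faster than $(\log\log n)^3$. We prove that, almost surely, the sum of the learning rates up to this time is asymptotic to $(N/\Gamma)^3$ as $N\to\infty$, where $\Gamma$ is determined by an integral equation. For a small constant rate the same holds up to a relative error which vanishes with the rate. In the classical two-neighbor setting with uniform stimuli and initial value $1/2$, the answer is $N^3/135$.

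## 1. Introduction

We first recall the algorithm. The neurons $1,\dots,N$ carry weights $X_i^n\in[0,1]$. At time $n$ a stimulus $v_n$ is drawn, a neuron $i^*$ whose weight is nearest to $v_n$ wins, and

$$X_i^{n+1}=X_i^n+\epsilon_n\gamma_{|i-i^*|}(v_n-X_i^n).\tag{1}$$

Put $t_n=\epsilon_0+\dots+\epsilon_{n-1}$ and $\bar\epsilon=\limsup\epsilon_n$. We assume throughout:

- **(H1)** $1=\gamma_0\ge\dots\ge\gamma_k>0$ and $\gamma_j=0$ for $j>k$. These numbers do not depend on $N$.
- **(H2)** The $v_n$ are i.i.d. with a density $p\in C^1[0,1]$, and $p_{\min}=\min p>0$.
- **(H3)** The $\epsilon_n\in(0,1)$ are deterministic and $t_n/(\log\log n)^3\to\infty$.

The self-organization time $\tau_F$ is the first time at which the weights are strictly monotone and lie in $(0,1)$. For a constant learning rate, its finiteness was proved under various hypotheses in [2, 5, 10]; see the survey [6]. The subsequent convergence phase is treated in [1, 13]. These results concern a fixed $N$.

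To bound the probability of self-organization uniformly in the initial state, Sadeghi [13, 14] extended the winner to states with equal weights, by means of an auxiliary ordering of the neurons. He also showed that the mean differential equation leaves the boundary of the ordered states immediately [13, Lemma 4(iv)]. We ask how long the algorithm itself needs from the most degenerate states,

$$X^0=(a,\dots,a),$$

when the auxiliary ordering is the natural one. The weights then remain weakly increasing, so $\tau_F$ is the time at which the last tie is broken. We find the leading term of $t_{\tau_F}$ for large $N$ when $\epsilon_n\to0$, and find it up to an arbitrarily small relative error when $\bar\epsilon$ is small. We know of no earlier result giving the leading term of a self-organization time in the $2k$-neighbor setting.

The closest work concerns continuum limits. Formal expansions of the stationary state appear in [8, 11, 12]. The limit of the deterministic zero-neighbor flow is proved in [3], for nearly uniform densities and well-spaced weights. Lattice models with a porous medium equation as limit are studied in [9]. A continuum limit alone does not determine $\tau_F$, because it cannot distinguish a tie from a very small gap.

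In section 2 we write the mean field as a sum of exchanges between pairs of neurons. In section 3 we show that the number of neurons which have left $a$ grows like $t_n^{1/3}$, and we find their profile. In section 4 we bound the lifetime of a single tie and obtain the main result, Theorem 2.

## 2. The Mean Field

### 2.1. The Winner in the Presence of Ties

Let $0\le x_1\le\dots\le x_N\le1$ and $N\ge2k+2$. Set $x_i=0$ for $i\le0$ and $x_i=1$ for $i>N$, and let $x(\cdot)$ be the piecewise linear interpolation. Write

$$g_i=x_{i+1}-x_i,\qquad G_i=\sum_{|j-i|\le2k+2}g_j,\qquad w_j=\gamma_j-\gamma_{j+1}.$$

Let $\bar x_i=x(i+\frac12)$ for $1\le i<N$, with $\bar x_i=0$ for $i\le0$ and $\bar x_i=1$ for $i\ge N$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $p,\gamma,a$.

**Definition.** The winner is the neuron $i$ with $\bar x_{i-1}<v\le\bar x_i$.

Thus, among tied nearest neurons, the greatest index wins if $v$ lies above them and the smallest if $v$ lies below. Up to a null set of stimuli, this is the winner of [13] for the identity ordering.

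Suppose $1\le i<N$ and the winner is at least $i+1$. Then $v\ge x_i$, the neurons $i$ and $i+1$ move with rates $e\le e'\le\epsilon_n$, and their new gap is $(1-e')g_i+(e'-e)(v-x_i)\ge(1-\epsilon_n)g_i$. The other case is symmetric, and the same bound is clear for $g_0$ and $g_N$. So the weak order is preserved and a positive gap stays positive.

The expected increment of $x_i$ is $\epsilon_nh_i(x)$, where

$$h_i(x)=\sum_{j=0}^kw_j\int_{\bar x_{i-j-1}}^{\bar x_{i+j}}(v-x_i)p(v)\,dv\qquad(1\le i\le N)\tag{2}$$

and $h_i=0$ for other $i$. For all $i\in\mathbb Z$, define $\hat h_i$ by (2) with each $\bar x_l$ replaced by $x(l+\frac12)$. Then $|h_i|,|\hat h_i|\le CG_i^2$, and

$$h_i\le\hat h_i\ \ (i\le k+1),\qquad h_i\ge\hat h_i\ \ (i\ge N-k),\qquad h_i=\hat h_i\ \text{ otherwise}.\tag{3}$$

The neighborhood function will enter the limit only through

$$A=\sum_jw_j(j+\tfrac12)(j^2+j+\tfrac12),\qquad B=\tfrac23\sum_jw_j(j+\tfrac12)^3,\qquad\alpha=B/A.$$

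For a step neighborhood, $\alpha$ is Ritter's magnification exponent [11].

### 2.2. Exchange and Dissipation

Put $\gamma(\omega)=\sum_jw_j\mathbf 1\{\omega<j+\frac12\}$ and

$$\langle\,\cdot\,\rangle=\iint_{0<\omega'<\omega}(\,\cdot\,)\,\gamma(\omega)\,d\omega'd\omega .$$

Inside these brackets we write $q=\lfloor\omega'\rfloor$, $r=\lfloor\omega\rfloor$ and $d=q+r+1\le2k+1$. The set $\{d=1\}$ has mass at least $1/8$. Using the symmetry of $d$ in $\omega,\omega'$, we get

$$\langle d\rangle=\sum_jw_j(j+\tfrac12)\int_0^{j+1/2}(\lfloor\omega\rfloor+\tfrac12)\,d\omega=\frac A2,\qquad\langle2\omega\rangle=B.\tag{4}$$

Let $\Lambda_0=1+2\|p'\|_\infty/p_{\min}$.

**Lemma 1.** *(i) For all real numbers $f_i$,*

$$\sum_if_i\hat h_i=\sum_iE_i,\qquad E_i=\Big\langle g_{i+q}\,g_{i+r}\big[f_i\,p(x(i+\omega))-f_{i+d}\,p(x(i+d-\omega))\big]\Big\rangle.\tag{5}$$

*Both arguments of $p$ lie in $[x_i,x_{i+d}]$.*

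*(ii) If $f$ is $C^1$ with $f'\ge\Lambda_0|f|$ on $[u,u']$, and $\xi,\xi'\in[u,u']$, then*

$$f(u)p(\xi)-f(u')p(\xi')\le-\tfrac12p_{\min}\,(f(u')-f(u)).$$

**Proof.** (i) Split each integral defining $\hat h_i$ at $x_i$, substitute $v=x(i\pm\omega)$, and write $|v-x_i|$ as an integral of $x'(\cdot)$. This gives

$$\hat h_i=\big\langle g_{i+q}g_{i+r}\,p(x(i+\omega))-g_{i-1-q}g_{i-1-r}\,p(x(i-\omega))\big\rangle .$$

In the sum over the second terms, replace $i$ by $i+d$. The last assertion follows from $0\le\omega\le d$.

(ii) Let $u_0$ minimize $|f|$ on $[u,u']$. The left side equals

$$(f(u)-f(u_0))p(\xi)-(f(u')-f(u_0))p(\xi')+f(u_0)(p(\xi)-p(\xi')),$$

which is at most $-p_{\min}\int_u^{u'}f'+\|p'\|_\infty\int_u^{u'}|f|$. ∎

The next lemma uses the cooperative character of the mean field [1, 13]. It is a quantitative instance of the principle that order preservation and a conservation law imply contraction [7].

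**Lemma 2.** *Let $y_i\ge0$ for $i\in\mathbb Z$, with $y_i=1$ for all but finitely many $i$. Put*

$$Q_i(y)=\Big\langle y_{i+q}y_{i+r}\sum_{l=i}^{i+d-1}(y_l-1)\Big\rangle-\frac A2(y_i-1).$$

*Then $\sum_iQ_i(y)\ge\frac{\gamma_k}{32}\sum_i(y_i-1)^2(y_i+1)$.*

**Proof.** Take a real sequence $x_i=i+z_i$ with gaps $y_i$. The field $\hat h$ for $p\equiv1$ on $\mathbb R$ is

$$H_i=\tfrac12\sum_jw_j\big[(x(i+j+\tfrac12)-x_i)^2-(x_i-x(i-j-\tfrac12))^2\big].$$

By the proof of Lemma 1, $H_l=J_l-J_{l-1}$ with $J_l=\langle\sum_{i=l-d+1}^ly_{i+q}y_{i+r}\rangle$. By (4), $J_l=A/2$ for large $|l|$. Summation by parts gives

$$\sum_iQ_i=\sum_l(J_l-A/2)(y_l-1)=-\sum_iz_iH_i.$$

Let $b_{ij}$ be $\partial H_i/\partial x_j$ evaluated at the sequence $(l+z_l/2)_l$. Since $H$ is quadratic and vanishes at $z=0$, we have $H_i=\sum_jb_{ij}z_j$. The off-diagonal entries of $b$ are nonnegative. Its rows sum to zero by translation invariance, and its columns sum to zero because $H_l=J_l-J_{l-1}$.

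Consequently $\sum_{i\le l<j}(b_{ij}-b_{ji})$ does not depend on $l$. It vanishes, since $b$ is symmetric far from the origin. Multiplying it by $z_{l+1}^2-z_l^2$ and summing over $l$ gives $\sum b_{ij}(z_j^2-z_i^2)=0$. Hence

$$-\sum_iz_iH_i=\tfrac12\sum_{i,j}b_{ij}(z_j-z_i)^2.$$

Finally, $b_{i,i+k+1}\ge\gamma_k(1+y_{i+k})/8$, the same bound holds for $b_{i,i+k}$ if $k\ge1$, and

$$(z_{i+k+1}-z_i)^2+(z_{i+k}-z_i)^2\ge\tfrac12(y_{i+k}-1)^2.\qquad∎$$

**Lemma 3.** *Let $W=\sum_i\Phi_i(x_i)$, where $(\Phi_i')^2+|\Phi_i''|\le\beta_i$ on $[x_{i-k-1},x_{i+k+1}]$ and $\epsilon^2\beta_iG_i^2\le1$. The increment of $W$ in one step with rate $\epsilon$ satisfies*

$$\log\mathbb E\,e^{\Delta W}\le\epsilon\sum_i\Phi_i'(x_i)h_i+C\epsilon^2\sum_i\beta_iG_i^3.$$

**Proof.** Neuron $i$ moves only if $v\in[x_{i-k-1},x_{i+k+1}]$. This has probability at most $CG_i$, and the displacement is at most $\epsilon G_i$. At most $2k+1$ neurons move, so $|\Delta W|\le2k+1$ and $e^{\Delta W}\le1+\Delta W+C(\Delta W)^2$. Now apply Taylor's formula to each $\Phi_i$. ∎

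We combine this lemma with the maximal inequality for positive supermartingales. Suppose $\log\mathbb E[e^{W_{n+1}-W_n}\mid\mathcal F_n]\le b_n$ from time $n_0$ until just before a stopping time, with $b_n$ adapted. Then, with probability at least $1-e^{-u}$,

$$W_n\le W_{n_0}+u+\sum_{n_0\le j<n}b_j\quad\text{up to and including that time}.\tag{6}$$

## 3. Almost Sure Growth

### 3.1. The Half-Chain and Its Profile

Fix $a\in(0,1]$. The *half-chain* $(Y_i^n)_{i\ge1}$ has infinitely many neurons and starts from $Y_i^0=a$. It follows (1) when $v_n<a$ and ignores all other stimuli. Section 2 applies to it with $N=\infty$. Let $R_n$ be the number of $i\ge1$ with $Y_i^n<a$. This number never decreases and grows by at most $k+1$ in one step.

For a function $s(v)$ with $s'>0$, define

$$\mathcal Hs=-\frac A2\,p\,\big((s')^{-2}\big)'-Bp'\,(s')^{-2}=\frac{Ap\,s''}{(s')^3}-\frac{Bp'}{(s')^2}.$$

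Formally, the number $s(v,t)$ of weights below $v$ obeys $\partial_ts=\mathcal Hs$. A solution of the form $t^{1/3}S(v)$ requires $\mathcal HS=S/3$.

**Lemma 4.** *There is a unique continuous function $S$ on $[0,a]$, with $S(v)/v$ bounded above and away from zero, such that*

$$S(v)=\sqrt{\frac{3A}2}\int_0^vp(u)^\alpha\Big(\int_u^ap^{2\alpha-1}S\Big)^{-1/2}du.\tag{7}$$

*It is increasing and Hölder continuous with exponent $1/2$, and $\mathcal HS=S/3$ on $[0,a)$. Moreover, put*

$$S^-(v)=S((1-\mu)v),\qquad S^+(v)=S(v)+\mu\log\frac a{a-v}.$$

*As $\mu\downarrow0$, we have $\mathcal HS^-=S/3+o(1)$ and $\mathcal HS^+\le S/3+o(1)$, uniformly on $[0,a)$.*

**Proof.** If $S(v)\asymp v$, the inner integral in (7) is of order $a-u$. So the right side maps this class of functions into itself. The map reverses order and is homogeneous of degree $-1/2$. It is therefore a contraction of ratio $1/2$ for the complete metric $\sup|\log(S_1/S_2)|$.

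The fixed point satisfies

$$U:=(S')^{-2}=\frac2{3A}\,p^{-2\alpha}\int_v^ap^{2\alpha-1}S\in C^1[0,a],\qquad U(a)=0,\quad U'(a)<0.$$

This gives the Hölder bound, and differentiation gives $\mathcal HS=S/3$. Since $((S^-)')^{-2}\to U$ in $C^1[0,a]$, the claim on $S^-$ follows.

Next, $U^+:=((S^+)')^{-2}=U/(1+z)^2$ with $z=\mu\sqrt U/(a-v)$. Thus $U^+\to U$ uniformly, and in $C^1$ away from $a$. Also

$$-(U^+)'=\frac{-U'+2zU/(a-v)}{(1+z)^3}.$$

In a fixed neighborhood of $a$ we have $2U/(a-v)\le-3U'$, and hence $-(U^+)'\le-U'$. This proves the claim on $S^+$. ∎

### 3.2. Proof of the Growth Law

In this subsection $N$ is only a large scale parameter. The first lemma compares the discrete field with $\mathcal H$, without any regularity assumption on the gaps.

**Lemma 5.** *Let $K\ge2$ be an integer, and let $s$ range over a compact subset of $C^2[0,a]$ whose members satisfy $s'>0$. There is a constant $C_1$, depending on this set, with the following property.*

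*Let $\Lambda\ge C_1$. Let $\phi\in C^2$ satisfy $\phi''>0$ and $\phi''\ge\Lambda|\phi'|$ on an interval containing all $s(v)-u$ with $|u|\le K+1$, and let $\phi'(s(0))>0$ for all $s$. Then for every $\eta>0$ there is $\lambda>0$ such that, for large $N$ and all states of the half-chain with $x_{(K-1)N}=a$,*

$$
\begin{aligned}
N^3\sum_i\big[\phi'(Z_i)s'(x_i)h_i+\lambda g_i^3\big]\le{}&\sum_i\Big[-\phi'(Z_i)\,\mathcal Hs(x_i)+\frac{C_1}\Lambda|\phi'(Z_i)|\Big]\\
&+C_1N\big(|\phi'(Z_{-k})|+|\phi'(Z_{KN})|\big)+\eta N.
\end{aligned}\tag{8}
$$

*Here $Z_i=s(x_i)-i/N$, and the sums run over $-k\le i<KN$.*

**Proof.** In this proof $c,C$ may also depend on $\phi$, $K$ and the compact set. The constants $c_0,C_0$ may depend on the compact set but not on $\phi$. Put

$$\theta_i=Ng_i,\qquad f_i=\phi'(Z_i)s'(x_i),\qquad F_i=\frac A2\,\frac{p(x_i)\phi'(Z_i)}{s'(x_i)},\qquad T_i=N^3E_i+N(F_{i+1}-F_i),$$

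with $E_i$ as in (5). For large $N$ we have $f_i\ge0$ when $-k\le i\le k+1$. By (3) and (5),

$$N^3\sum f_ih_i\le\sum T_i+N(F_{-k}-F_{KN}).$$

Let $D_i$ be the summand on the right of (8). It suffices to prove $\sum(T_i-D_i+\lambda\theta_i^3)\le\eta N$.

*Step 1: a bound for arbitrary gaps.* Fix $i$ and let $f(v)=\phi'(s(v)-i/N)s'(v)$. If $C_1$ is large, then $f'\ge\frac12\phi''(s')^2\ge\max(c,\Lambda_0|f|)$. Also $f_{i+d}=f(x_{i+d})+O(1/N)$. By Lemma 1(ii), $N$ times the square bracket in (5) is at most $C-c\Theta$, where $\Theta=\theta_i+\dots+\theta_{i+d-1}$.

Since $\theta_{i+q}\theta_{i+r}\le\Theta^2$, the integrand of $N^3E_i$ is bounded above by $C$. For $d=1$ it is at most $\theta_i^2(C-c\theta_i)$. As $N|F_{i+1}-F_i|\le C(1+\theta_i)$, we obtain

$$T_i-D_i\le C-c\theta_i^3.\tag{9}$$

Cut the index range into blocks of length $L$, the two outer ones being possibly shorter. Call a block *good* if $\theta_i\le M$ throughout it. Given $L$, choose $M$ so large that, by (9), every other block satisfies $\sum(T_i-D_i)\le-\frac c2\sum\theta_i^3$.

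*Step 2: good blocks.* Call the first and the last $2k+1$ indices of a block its *edge*. In a good block, $x_i$ and $Z_i$ vary by $O(LM/N)$. Freeze $p$, $p'$, $\rho=s'$, $\rho'=s''$, $\phi'$ and $\phi''$ at the first index. Set $y_i=\rho\theta_i$ in the block and $y_i=1$ outside it. For $i$ in the block but not in its edge, first-order expansion gives

$$T_i=-\frac p\rho\,\phi''Q_i(y)+\phi'P_i(y)+o(1),$$

uniformly for fixed $L,M$. Here

$$P_i(y)=\frac1{\rho^2}\Big\langle y_{i+q}y_{i+r}\Big[p'\,\big(\chi(\omega)-\chi(d-\omega)\big)-\frac{p\rho'}\rho\chi(d)\Big]\Big\rangle+\frac A2\Big(\frac{p'}{\rho^2}-\frac{p\rho'}{\rho^3}\Big)y_i,$$

and $\chi(\omega)=N\rho\,(x(i+\omega)-x_i)$ is linear in $y_i,\dots,y_{i+2k}$.

For $y\equiv1$ we have $\chi(\omega)=\omega$, so (4) yields

$$P_i(1)=\frac{Bp'}{\rho^2}-\frac{Ap\rho'}{\rho^3}=-\mathcal Hs.$$

Put $e_j=|y_j-1|$. Since $P_i$ is a cubic polynomial, $|P_i(y)-P_i(1)|\le C_0\sum_{j=i}^{i+2k}(e_j+e_j^3)$. Also $(y_j-1)^2(y_j+1)\ge\frac12(e_j^2+e_j^3)$. We now use Lemma 2, bound the $Q_i$ that are missing from its sum by edge terms, and use (9) on the edge. This gives

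$$\sum_{\rm block}(T_i+\phi'\mathcal Hs)\le\sum_{\rm block}\big[-c_0\phi''(e_i^2+e_i^3)+C_0|\phi'|(e_i+e_i^3)\big]+C\sum_{\rm edge}(1+\theta_i^3)+o(1).$$

Because $\phi''\ge\Lambda|\phi'|$, the square bracket is at most $-\frac12c_0\phi''e_i^3+C_1|\phi'|/\Lambda$ if $C_1$ is large in terms of $c_0,C_0$.

*Step 3: summation.* Average over the $L$ possible positions of the cuts. For one of them, the edge terms of all good blocks add up to at most $\frac CL\sum(1+\theta_i^3)+O(1)$, where $O(1)$ accounts for the two ends of the range. Since $e_i^3\ge c(\theta_i^3-C)_+$, we get

$$\sum(T_i-D_i+\lambda\theta_i^3)\le-c\sum(\theta_i^3-C)_++\Big(\frac CL+\lambda\Big)\sum(1+\theta_i^3)+o(N).$$

The constants $c,C$ do not depend on $L$ or $M$. Take $L$ large and $\lambda$ small. ∎

Whenever $\bar\epsilon<\epsilon_*$, we fix $n_0$ with $\epsilon_n\le\epsilon_*$ for $n\ge n_0$. Put

$$n_N=\min\{n:t_n\ge N^3\},\qquad u_i^*=\max_{n_0\le n\le n_N}(a-Y_i^n).$$

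The next lemma passes from small displacement to no displacement at all, by an iteration of De Giorgi type.

**Lemma 6.** *There are $\epsilon_*,C>0$ such that the following holds if $\bar\epsilon<\epsilon_*$. For each $\eta\in(0,1]$ and each deterministic $i=i(N)\ge(k+1)n_0$,*

$$\mathbb P\big(u_i^*\le\eta,\ R_{n_N}>i+C\eta^{1/3}N\big)=O(N^{-2}).$$

**Proof.** The estimates (10) and (11) below are uniform in $i\ge(k+1)n_0$ and $\eta\in(0,1]$. For $m\ge2k+2$ put

$$\psi_j=\min\Big(1,\frac{(j-i-m)_+}m\Big),\qquad f(v)=1-e^{\Lambda_0(a-v)},\qquad W=\eta^{-2}\sum_j\psi_j^3\int_{x_j}^a|f|.$$

Then $W_{n_0}=0$. Suppose $a-x_i\le\eta$, and apply (5) with $f_j=\psi_j^3f(x_j)$. Write $D=x_{j+d}-x_j$. By Lemma 1(ii) the square bracket is at most

$$-c\psi_{j+d}^3D+C\psi_{j+d}^2\,\eta/m,$$

and the second term is needed for only $O(m)$ values of $j$. It exceeds half the absolute value of the first only if $\psi_{j+d}D\le C\eta/m$. Since $g_{j+q}g_{j+r}\le D^2$,

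$$\sum f_jh_j\le C\eta^3/m^2-c\sum\psi_{j+1}^3g_j^3.$$

In Lemma 3 we may take $\beta_j=C\eta^{-2}\psi_j^3$, and

$$\sum\psi_j^3G_j^3\le C\sum\psi_{j+1}^3g_j^3+C\eta^3/m^3.$$

For small $\epsilon_*$ we conclude that $\log\mathbb E\,e^{\Delta W}\le C\epsilon_n\eta/m^2$. If $a-x_{i+3m}>\eta/2$, then $W\ge cm$. So (6) gives

$$\mathbb P(u_i^*\le\eta,\ u_{i+3m}^*>\eta/2)\le\exp(-cm+C\eta N^3/m^2).\tag{10}$$

With $m=\lceil C'\eta^{1/3}N+\log^2N\rceil$ and $C'$ large, this is at most $e^{-c\log^2N}$. After $O(\log N)$ halvings the level is below $N^{-10}$, and the index has advanced by at most $C\eta^{1/3}N+O(\log^3N)$.

For such levels we argue directly. While $a-x_i\le\eta$, neuron $i+k+1$ moves with probability at most $C\eta$ per step, and by at most $\epsilon_n\eta$. Markov's inequality gives

$$\mathbb P(u_i^*\le\eta,\ u_{i+k+1}^*>\eta^{3/2})\le C\eta^{1/2}N^3,\qquad\mathbb P(u_i^*\le\eta,\ u_{i+k+1}^*>0)\le C\eta\,n_N.\tag{11}$$

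Starting from the level $N^{-10}$, apply the first bound $O(\log\log n_N)$ times to reach a level below $n_N^{-2}$. Then apply the second. The exceptional probabilities add up to $O(N^{-2})$, and $\log\log n_N=o(N)$ by (H3). ∎

**Theorem 1.** *Assume (H1)–(H3). For every $\delta>0$ there is $\epsilon_*=\epsilon_*(\delta,p,\gamma,a)>0$ such that, if $\bar\epsilon<\epsilon_*$, then almost surely, for all large $n$,*

$$\big|S(Y_i^n)-i\,t_n^{-1/3}\big|\le\delta\qquad(1\le i\le R_n+1).$$

*In particular, if $\epsilon_n\to0$, then almost surely $R_n\sim S(a)\,t_n^{1/3}$, and the empirical distribution function of $Y_1^n,\dots,Y_{R_n}^n$ converges to $S/S(a)$.*

**Proof.** It suffices to obtain the bound $C\delta$ for small $\delta$. By Lemma 6 with $\eta=1$, there is an integer $K\ge2S(a)+2$, independent of $\delta$, such that $R_{n_N}<(K-1)N$ outside an event of probability $O(N^{-2})$.

*Step 1: barriers.* For $0\le\sigma\le2$ put $\ell=(\sigma+\delta^3)^{1/3}$ and

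$$s^-(v,\sigma)=\ell\,(S^-(v)-\delta)-\delta S(a),\qquad s^+(v,\sigma)=\ell\,(S^+(v)+\delta).$$

Then $\partial_\sigma s^\pm-\mathcal Hs^\pm=\ell^{-2}[(S^\pm\pm\delta)/3-\mathcal HS^\pm]$. By Lemma 4 we can fix $\mu$ so small that

$$\pm(\partial_\sigma s^\pm-\mathcal Hs^\pm)\ge\delta/24,\tag{12}$$

and also $S^-\ge S-\delta$ on $[0,a]$ and $S^+\le S+\delta$ on $[0,a-\delta^3]$. Modify $S^+$ where it exceeds $(K+1)/\delta$, so that it becomes $C^2$ on $[0,a]$ with positive derivative. In the modified region $s^+>K+1$, and (12) will not be needed there.

*Step 2: the weights stay between the barriers.* Let $s$ be $s^-$ or $s^+$. Put $\sigma_n=t_n/N^3$, $Z_i=s(Y_i^n,\sigma_n)-i/N$ and

$$W_n=\sum_{-k\le i<KN}\phi(Z_i),\qquad\phi(z)=\phi_0(z)+\eta e^{\Lambda z}.$$

Here $\phi_0(z)=z_+^\kappa$ for $s^-$, and $\phi_0(z)=(-z)_+^\kappa$ for $s^+$. Take $\Lambda=24C_1/\delta$, where $C_1$ belongs to the family $\{s(\cdot,\sigma)\}$. Then take $\kappa\ge3$ so large that $\phi_0''\ge\Lambda|\phi_0'|$ on the bounded interval required in Lemma 5. That lemma now applies to $\phi$.

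For large $N$, the functions $\phi_0$ and $\phi_0'$ vanish at every $Z_i$ at time $n_0$. They also vanish at $Z_{-k}$ and $Z_{KN}$ as long as $R_n<(K-1)N$. By (12),

$$\phi_0'(Z_i)(\partial_\sigma s-\mathcal Hs)+\frac{C_1}\Lambda|\phi_0'(Z_i)|\le0.$$

In each step, first advance $\sigma$. This changes $W$ by $\epsilon_nN^{-3}[\sum\phi'(Z_i)\partial_\sigma s+o(N)]$. Then move the weights and use Lemmas 3 and 5. If $\epsilon_*$ is small, depending on $\delta$ and $\eta$, the term $\lambda\sum g_i^3$ in (8) absorbs the second-order term of Lemma 3. Thus

$$\log\mathbb E[e^{W_{n+1}-W_n}\mid\mathcal F_n]\le C_\delta\,\eta\,\epsilon_nN^{-2},\qquad W_{n_0}\le C_\delta\,\eta N,$$

where $C_\delta$ does not depend on $\eta$. By (6), outside an event of probability $O(N^{-2})$, we have $W_n\le(3C_\delta+1)\eta N$ for $n_0\le n\le n_N$. Choose $\eta$ so that this bound is less than $\delta^{\kappa+1}N$.

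Let $1\le i\le(K-1)N$. If $Z_i>2\delta$ for $s^-$, then $Z_j\ge\delta$ for $i\le j\le i+\delta N$. If $Z_i<-2\delta$ for $s^+$, then $i>2\delta N$ and $Z_j\le-\delta$ for $i-\delta N\le j\le i$. Either case contradicts the bound on $W_n$. Therefore

$$s^-(Y_i^n,\sigma_n)-2\delta\le i/N\le s^+(Y_i^n,\sigma_n)+2\delta\qquad(n_0\le n\le n_N).\tag{13}$$

*Step 3: conclusion.* For $i=\lceil(S(a)+C\delta)N\rceil$ with a suitable $C$, the right inequality forces $u_i^*\le\delta^3$. Lemma 6 then gives $R_{n_N}\le(S(a)+C\delta)N$, with a larger $C$, outside an event of probability $O(N^{-2})$. By the Borel–Cantelli lemma, almost surely this bound and (13) hold for all large $N$.

Let $n_{N-1}<n\le n_N$, so that $\sigma_n\to1$, and let $1\le i\le R_n+1$. The left inequality in (13) gives $S(Y_i^n)\le i/N+C\delta$. If $Y_i^n\le a-\delta^3$, the right one gives $i/N\le S(Y_i^n)+C\delta$. If $Y_i^n>a-\delta^3$, the same follows from the bound on $R_{n_N}$ and the Hölder continuity of $S$. ∎

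## 4. Self-Organization

We return to $N\ge2k+2$ neurons. Theorem 1 will tell us when the supply of neurons at $a$ runs out. But neurons can leave $a$ together and remain tied, for instance if $\gamma_1=1$. For $0\le l\le N$, let $\zeta_l$ be the first time at which $g_l>0$. Then $\tau_F=\max_l\zeta_l$.

The next two lemmas hold for every weakly increasing initial state, with constants independent of $N$ and $l$. The first says that little can happen near a tie while it lasts.

**Lemma 7.** *For all $u>0$, $\ \mathbb P\big(\sum_{n<\zeta_l}\epsilon_nG_l(X^n)^2>u\big)\le Ce^{-cu}$.*

**Proof.** For $0\le i\le N$, formula (2) gives

$$h_{i+1}-h_i\ge\sum_jw_j\Big[\int_{\bar x_{i+j}}^{\bar x_{i+j+1}}(v-x_i)p\,dv+\int_{\bar x_{i-j-1}}^{\bar x_{i-j}}(x_{i+1}-v)p\,dv-g_i\int_{\bar x_{i-j-1}}^{\bar x_{i+j+1}}p\,dv\Big],$$

with equality if $0<i<N$. Each of the first two integrals is at least $p_{\min}/2$ times the squared length of its interval. Also $\bar x_j-\bar x_{j-1}\ge(g_{j-1}+g_j)/2$ for $1\le j\le N$.

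Write $i\to j$ in either of the following cases:

- $i+k+1\le N$ and $j\in\{i+k,\,i+k+1\}$;
- $i-k\ge1$ and $j\in\{i-k-1,\,i-k\}$.

Then $i\to j$ implies $h_{i+1}-h_i\ge cg_j^2-Cg_i\sum_{|e|\le k+1}g_{i+e}$.

Fix a finite horizon $n'$ and put $I_i=1+\mathbb E\sum_{n<\zeta_l\wedge n'}\epsilon_ng_i(X^n)^2$. Note that $I_l=1$. Since $0\le g_i\le1$, optional stopping and the Cauchy–Schwarz inequality give

$$I_j\le C\Big(I_i\max_{|e|\le k+1}I_{i+e}\Big)^{1/2}\qquad\text{if }i\to j.\tag{14}$$

Let $M_b=\max_{|i-l|\le b}I_i$. For $b\ge k$, each $j\in[0,N]$ with $b<|j-l|\le b+k+1$ is reached by an arrow of length $k+1$ from an index within distance $b$ of $l$. So (14) gives $M_{b+k+1}\le C(M_bM_{b+k+1})^{1/2}$, and hence $M_{b+k+1}\le CM_b$. In particular, $M_{3k+2}\le CM_k$.

Since $N\ge2k+1$, one can pass between adjacent indices of $[0,N]$, in either direction, by two opposite arrows of lengths $k$ and $k+1$, taken in a suitable order. Thus each index of $[0,N]$ within distance $k$ of $l$ is reached from $l$ by at most $2k$ arrows, staying within distance $2k+1$ of $l$. Iterating (14) from $I_l=1$ yields

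$$M_k\le CM_{3k+2}^{\,1-4^{-k}}\le CM_k^{\,1-4^{-k}}.$$

Hence $M_{3k+2}\le C$. Letting $n'\to\infty$, we find that the sum in the lemma has expectation at most a constant $C_2$, whatever the initial state and time. It therefore exceeds $2C_2$ with probability at most $1/2$. Its terms are at most $1$, so by the Markov property it exceeds $j(2C_2+1)$ with probability at most $2^{-j}$. ∎

We now show that, if a tie lasted too long, a bounded weighted sum of the weights would blow up. Arguments of this kind are used to bound waiting times for degenerate parabolic equations [4].

**Lemma 8.** *There is $\epsilon_*>0$ such that the following holds if all $\epsilon_n\le\epsilon_*$. If $m\ge1$ and $X^0_{l+m}-X^0_{l-m}\ge H>0$, then*

$$\mathbb P\big(t_{\zeta_l}>Cm^3/H\big)\le Ce^{-cmH}.$$

**Proof.** Put $z=X_l^0$, $\psi_i=e^{-|i-l-1/2|/m}$ and

$$V=\sum_{i>l}\psi_i\big(1-e^{-\Lambda_0(x_i-z)}\big)+\sum_{i\le l}\psi_i\big(1-e^{\Lambda_0(x_i-z)}\big).$$

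We always have $V\le Cm$. Initially all terms are nonnegative, and those with $m\le|i-l|\le2m$ show that $V_0\ge cmH$. Since $\psi_i=\psi_{2l+1-i}$,

$$V\le\Lambda_0\sum_{i>l}\psi_i(x_i-x_{2l+1-i})\le Cm\sum_i\psi_ig_i,\qquad\text{so}\qquad V_+^2\le Cm^3\sum_i\psi_ig_i^2.$$

Apply (5) with $f_i=-\partial V/\partial x_i$. On each side of the gap $l$ we have $f_i=\psi_if(x_i)$, where $f'=\Lambda_0|f|\ge c$. The function $f$ is positive on the side where $\psi$ increases and negative on the side where $\psi$ decreases. If $i$ and $i+d$ lie on the same side, and $\xi,\xi'$ denote the two arguments of $p$, the square bracket in (5) is

$$\psi_{i+d}\big[f(x_i)p(\xi)-f(x_{i+d})p(\xi')\big]+(\psi_i-\psi_{i+d})f(x_i)p(\xi)\le-c\psi_i\Big(x_{i+d}-x_i+\frac1m\Big).$$

The terms with $i\le l<i+d$ contribute $O(G_l^2)$. By (3), $f_ih_i\le f_i\hat h_i$ except possibly when $|i-l|\le k+1$, and there the difference is $O(G_l^2)$. Hence

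$$\sum f_ih_i\le CG_l^2-c\sum\psi_i\big(g_i^3+g_i^2/m\big).$$

Lemma 3 with $\beta_i=C\psi_i$ now gives, for small $\epsilon_*$,

$$\log\mathbb E\,e^{-\Delta V}\le\epsilon_n\big(CG_l^2-cV_+^2/m^4\big).$$

Use (6) with $u=V_0/4$, and use Lemma 7 to bound $C\sum_{n<\zeta_l}\epsilon_nG_l^2$ by $V_0/4$. Outside an event of probability $Ce^{-cV_0}$,

$$V_n\ge U_n:=\frac{V_0}2+\frac c{m^4}\sum_{j<n}\epsilon_j(V_j)_+^2\qquad\text{for all }n\le\zeta_l.$$

For $n<\zeta_l$ we then have $U_{n+1}\ge U_n+c\epsilon_nU_n^2/m^4$ and $U_n\le Cm$. Therefore $1/U_n-1/U_{n+1}\ge c\epsilon_n/m^4$. Summation gives $t_{\zeta_l}\le Cm^4/V_0\le Cm^3/H$. ∎

Taking $m=N+1$ and $H=1$, we obtain a quantitative counterpart, for the algorithm itself, of [13, Lemma 4(iv)].

**Corollary.** *If all $\epsilon_n\le\epsilon_*$, then $\mathbb P(t_{\tau_F}>CN^3)\le Ce^{-cN}$ from every weakly increasing initial state.*

For equal initial weights we can identify the constant. Let $S$ solve (7). Let $\tilde S$ solve (7) for the density $p(1-v)$, with $1-a$ in place of $a$. A profile on an interval of length zero is taken to be $0$. Put

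$$\Gamma=S(a)+\tilde S(1-a).$$

The networks of all sizes are driven by the same sequence of stimuli.

**Theorem 2.** *Assume (H1)–(H3), use the winner of section 2.1, and let $X^0=(a,\dots,a)$ with $a\in[0,1]$.*

*(i) For every $\delta>0$ there is $\epsilon_*=\epsilon_*(\delta,p,\gamma,a)>0$ such that, if $\bar\epsilon<\epsilon_*$, then almost surely*

$$\limsup_{N\to\infty}\Big|\frac{t_{\tau_F}}{N^3}-\frac1{\Gamma^3}\Big|\le\delta.$$

*This includes every constant rate $\epsilon<\epsilon_*$, for which $t_{\tau_F}=\epsilon\,\tau_F$.*

*(ii) If $\epsilon_n\to0$, then $t_{\tau_F}/N^3\to\Gamma^{-3}$ almost surely.*

**Proof.** Part (ii) follows from (i), and in (i) it suffices to obtain the bound $C\delta$ for small $\delta$.

Let $Y$ be the half-chain. Let $\tilde Y$ be the half-chain started at $1-a$ and driven by the stimuli $1-v_n$, with count $\tilde R_n$. A half-chain started at $0$ never moves. Put

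$$\tau=\min\{n:R_n+\tilde R_n\ge N-k-1\}.$$

While at least $k+2$ weights equal $a$, a stimulus below $a$ moves no weight above $a$, and a stimulus above $a$ moves no weight below $a$. By induction, for $n\le\tau$,

$$X_i^n=Y_i^n\ \ (i\le R_n),\qquad X_{N+1-i}^n=1-\tilde Y_i^n\ \ (i\le\tilde R_n),$$

and all other weights equal $a$. In particular $\tau_F\ge\tau\ge N/(k+1)-1$.

At time $\tau$ we have $R_\tau+\tilde R_\tau=N+O(1)$. By Theorem 1, almost surely for large $N$,

$$|t_\tau/N^3-\Gamma^{-3}|\le C\delta,\qquad|\Sigma(X_i^\tau)-\Gamma i/N|\le C\delta\quad(0\le i\le N+1).$$

Here $\Sigma=S$ on $[0,a]$ and $\Sigma(v)=\Gamma-\tilde S(1-v)$ on $[a,1]$.

Take $m=\lceil C'\delta N\rceil$ with $C'$ large. Then $\Sigma(X_{l+m}^\tau)-\Sigma(X_{l-m}^\tau)\ge\delta$ for all $0\le l\le N$. Since $\Sigma$ is Hölder continuous with exponent $1/2$,

$$X_{l+m}^\tau-X_{l-m}^\tau\ge c\delta^2\qquad(0\le l\le N).\tag{15}$$

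Apply Lemma 8 from time $\tau$ to each $l$, with $H=c\delta^2$. Note that $m^3/H\le C\delta N^3$. The probability that (15) holds and $t_{\tau_F}-t_\tau>C\delta N^3$ is therefore at most $C(N+1)e^{-c\delta^3N}$. This is summable in $N$, and the Borel–Cantelli lemma completes the proof. ∎

**Example.** For uniform stimuli, (7) has the solution

$$S=(9Aa)^{1/3}z,\qquad v=\frac a2(3z-z^3),\qquad0\le z\le1.$$

Indeed, $\int_v^aS=\frac38(9Aa)^{1/3}a(1-z^2)^2$, so that $(S')^2\int_v^aS=3A/2$. The slope $dv/dz$ is the Barenblatt parabola of the porous medium equation [15]. If $\epsilon_n\to0$, Theorem 2 reads

$$t_{\tau_F}\sim\frac{N^3}{9A\,\big(a^{1/3}+(1-a)^{1/3}\big)^3}.$$

In the classical two-neighbor setting, $k=1$ and $\gamma_1=1$, so $A=15/4$. Then $t_{\tau_F}\sim N^3/135$ from the center of the interval, and $t_{\tau_F}\sim4N^3/135$ from an endpoint.

Two questions remain open. For a fixed constant rate, Theorem 2 confines $\epsilon\tau_F/N^3$ to a short interval but does not show that it converges. Also, we have treated only the natural ordering of the tied neurons (and hence, by symmetry, its reverse). The other orderings allowed in [13] can create folds, and our estimates do not apply to them.
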